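# The Worst-Case Mean-Field Error for Deferrable Loads under Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of flexible loads can help to balance the power grid by responding at random to a broadcast signal. Control design relies on a mean-field model, which Meyn, Barooah, Bušić, Chen and Ehren justified at each fixed time under continuous feedback. This paper determines how long the model remains accurate.

For $N$ loads with $d$ states, we compare the empirical distribution with the mean-field model driven by the same signal. Over a horizon $T$, the worst expected error among all load models and causal feedback laws is of order $\min\{1,\sqrt{dT/N}\}$. Among models with mixing time at most $\tau\le T$ it is of order $\min\{1,\sqrt{(d\tau+\log T)/N}\}$. The upper bounds need no continuity or closed-loop stability, and the lower bounds hold for all $d\ge4$.

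The results are applied to the randomized design of Meyn et al. under unsaturated PI control. The nominal chain is assumed irreducible and aperiodic, and the reference stays in a compact subset of the interior of the capacity range. The expected error is then $O(N^{-1/2})$ uniformly over all time, for any positive gains. For small gains, the same rate holds with respect to the deterministic closed-loop limit.

## I. Introduction

Wind and solar generation create imbalances that must be corrected around the clock. Pool pumps and other deferrable loads can absorb part of these imbalances, since their owners care little about exactly when they run. In the architecture of Meyn, Barooah, Bušić, Chen and Ehren [1], a balancing authority (BA) broadcasts one scalar command. Each load responds with a random transition whose law depends on that command.

The BA designs its controller for an infinite population. This is justified by [1, Theorem 2.5]: if the transition matrix and the feedback law are continuous, then at each fixed time the empirical distribution converges almost surely to the mean-field trajectory. Regulation continues indefinitely, however, and a limit at fixed time does not say how long a given population follows its model.

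The difficulty is created by feedback. In open loop the loads are independent, and the error at any given time is $O(N^{-1/2})$. In closed loop the BA observes the fluctuations of the population, and its commands may preserve some while erasing others.

We determine the largest possible size of this effect. Suppose that a load has $d\ge4$ states and mixing time at most $\tau$, and that the command selects among $K\ge2$ transition matrices. Either of $\tau,K$ may be infinite. Up to universal constants, the worst expected error over $T$ steps, relative to the mean-field model receiving the same commands, is

$$
\min\Biggl\{1,\ \sqrt{\frac{d+\min(\tau,T)\,\min(d,\log K)+\log T}{N}}\Biggr\}.
$$

A fixed model is therefore accurate on every horizon $T=o(N)$, and on every horizon $T=e^{o(N)}$ if it mixes. Neither range can be enlarged in general. The first is already sharp for a six-state instance of the design in [1], with continuous feedback and an unbounded command. The theorem of [1] is recovered as a corollary.

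The second half of the paper concerns the PI controller used in [1]. Its integrator is unbounded, so a mixing time cannot be assumed. For references that stay away from the capacity limits, we show that windup is exponentially unlikely, and deduce bounds that hold for all time.

Mean-field limits for synchronous Markov chains go back at least to [2]. Gast, Latella and Massink [3] compute the $1/N$ bias of smooth models at fixed times, and in steady state when there is an exponentially stable global attractor and a unique stationary law. Integral control can destroy the latter property [4]. Recent long-time results include [5], for coupled maps whose noise density is bounded below, and [6], for diffusions near a locally stabilized equilibrium over exponentially long horizons. For the load model itself, Chen, Bušić and Meyn obtain conditional covariances and Kalman filters [7], and expansions for small exogenous inputs [8].

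The closest result is that of Gast, Gaujal and Le Boudec [9, Theorem 5]. They allow any policy, and compare the population with the limit model driven by the realized actions. We adopt their comparison; a related construction for diffusions appears in [10]. The bound in [9] is proved for a continuous-time scaling and grows exponentially with the horizon. In the present setting one can instead add up one-step errors, as Ghosh et al. [11] do for restless bandits. This gives $T\sqrt{d/N}$, which is useful only for $T=o(\sqrt N)$, or $\tau\sqrt{d/N}$ at a given time under mixing. We replace $T$ and $\tau$ by their square roots and prove that no further improvement is possible.

The main tool is a supermartingale built from relative entropy. It uses one-step estimates similar to those of Paninski [12] and Agrawal [13] for i.i.d. samples. The dependence on $K$ comes from a counting argument familiar in adaptive data analysis [14]. In the lower bounds the BA acts as a Maxwell demon, in the spirit of feedback ratchets [15].

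Section II contains the model and the general bounds, Section III treats PI control, and Section IV lists open questions. The lower bounds and two deterministic lemmas are proved in the Appendix.

## II. Mean-field error for a population under feedback

### A. Control architecture

Each load has state space $\mathsf X$, with $|\mathsf X|=d$. Let $\mathsf S$ be the simplex of distributions on $\mathsf X$, written as row vectors. The norm $\|\cdot\|$ is the $\ell_1$ norm, $\mu(f)=\sum_x\mu(x)f(x)$, and $D$ denotes relative entropy.

A measurable family of transition matrices $\{P_\zeta:\zeta\in\mathsf Z\}$ is given. In [1] the command set is $\mathsf Z=\mathbb R$, but in this section it may be any measurable space. We make two assumptions.

(i) The states $X_t^1,\dots,X_t^N$ and the command $\zeta_t$ are adapted to a filtration $\{\mathcal F_t\}$. The feedback may be randomized, discontinuous, history dependent, and dependent on $N$.

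(ii) Given the past, the loads move independently:

$$
\mathsf P\{X^i_{t+1}=x_i,\ 1\le i\le N\mid\mathcal F_t\}=\prod_{i=1}^NP_{\zeta_t}(X^i_t,x_i).\tag{1}
$$

Let $\mu^N_t$ be the empirical distribution of the loads. The *driven mean-field model* is

$$
\nu_{t+1}=\nu_tP_{\zeta_t},\qquad \nu_0=\mu_0^N.\tag{2}
$$

It is the BA's prediction of the population, given the commands actually sent. Its error is denoted

$$
\tilde\mu_t=\mu^N_t-\nu_t,\qquad \mathcal E_T=\max_{0\le t\le T}\|\tilde\mu_t\|.
$$

The family has *mixing time at most* $\tau$ if

$$
\|wP_{\zeta_1}\cdots P_{\zeta_\tau}\|\le\tfrac12\|w\|
$$

for all $\zeta_1,\dots,\zeta_\tau\in\mathsf Z$ and all row vectors $w$ with zero sum. It has *resolution at most* $K$ if there are transition matrices $Q_1,\dots,Q_K$ such that

$$
\min_j\max_x\|P_\zeta(x,\cdot)-Q_j(x,\cdot)\|\le N^{-2},\qquad\zeta\in\mathsf Z.\tag{3}
$$

The values $\tau=\infty$ and $K=\infty$ impose no condition.

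### B. Worst-case error

**Theorem 2.1.** *Let $N,T\ge1$, $1\le\tau\le\infty$ and $2\le K\le\infty$, and put*

$$
n=\min(\tau,T),\qquad b=\min(d,\log K),\qquad H=d+nb+\log T.
$$

*(i) For every family with mixing time at most $\tau$ and resolution at most $K$, every initial condition, and every adapted command,*

$$
\mathsf P\Bigl\{\mathcal E_T>5\sqrt{(11+H+u)/N}\Bigr\}\le e^{-u},\qquad u\ge0.
$$

*(ii) Let $\mathcal M$ be the supremum of $\mathsf E[\mathcal E_T]$ over the systems in (i). There are universal constants $c,C>0$ such that, whenever $d\ge4$,*

$$
c\min\{1,\sqrt{H/N}\}\le\mathcal M\le C\min\{1,\sqrt{H/N}\}.
$$

For a family that is Lipschitz on a bounded interval one can take $K=O(N^2)$. Then $b=O(\log N)$, and the number of states enters the bound only additively.

The proof follows three preliminary results. The first concerns a single transition.

**Lemma 2.2.** *Let $Y_1,\dots,Y_N$ be independent $\mathsf X$-valued random variables, not necessarily with the same law. Let $\hat p$ be their empirical distribution, and $p=\mathsf E[\hat p]$. Then*

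$$
\mathsf E[D(\hat p\|p)]\le\frac{d-1}N,\qquad \mathsf E\bigl[\exp\bigl(\tfrac12ND(\hat p\|p)\bigr)\bigr]\le3^d.
$$

*Proof.* Discard the states with $p(x)=0$. The first bound follows from

$$
D(\hat p\|p)\le\sum_x\frac{(\hat p(x)-p(x))^2}{p(x)},\qquad \operatorname{Var}\hat p(x)\le\frac{p(x)(1-p(x))}N.
$$

For the second, put $N_x=N\hat p(x)$ and $a_x=Np(x)$. For $a>0$ and $s,\theta\ge0$ define, with $0^0=1$,

$$
J_a(s)=s\log(s/a)-s+a,\qquad L_{a,\theta}(s)=(\theta/a)^se^{a-\theta}.
$$

Then $ND(\hat p\|p)=\sum_xJ_{a_x}(N_x)$. For any numbers $\theta_x\ge0$, independence gives

$$
\mathsf E\prod_xL_{a_x,\theta_x}(N_x)=e^{N-\sum_x\theta_x}\prod_i\mathsf E[\theta_{Y_i}/a_{Y_i}]\le1.\tag{4}
$$

The inequality uses $y\le e^{y-1}$ and $\sum_i\mathsf E[\theta_{Y_i}/a_{Y_i}]=\sum_x\theta_x$.

For $u>0$, the equation $J_a(\theta)=u$ has at most two roots. If $J_a(s)\ge u$, then one root $\theta$ lies between $a$ and $s$. For this root, $\log L_{a,\theta}(s)\ge\log L_{a,\theta}(\theta)=u$. Hence

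$$
\begin{aligned}
e^{J_a(s)/2}&=1+\int_0^\infty\tfrac12e^{u/2}\,\mathbb I\{J_a(s)\ge u\}\,du\\
&\le L_{a,a}(s)+\int_0^\infty\tfrac12e^{-u/2}\sum_{\theta:\,J_a(\theta)=u}L_{a,\theta}(s)\,du.
\end{aligned}
$$

The right side is the integral of $L_{a,\theta}(s)$ against a measure in $\theta$ that has mass at most $3$ and does not depend on $s$. Multiply these bounds over $x$, take expectations, and apply (4). ∎

A command chosen after observing the loads acts on $\mu_t^N$ and $\nu_t$ through the same matrix. It cannot increase their relative entropy, so only the fresh randomness at each step must be paid for.

**Proposition 2.3.** *Let $D_t=D(\mu^N_t\|\nu_t)$. For any family and any adapted command,*

$$
\mathsf E[D_t]\le(d-1)t/N,
$$

*and $\exp(ND_t/3-dt)$ is a supermartingale. Consequently,*

$$
\mathsf E\|\tilde\mu_t\|\le\sqrt{2dt/N},\qquad \mathsf P\{\mathcal E_t\ge x\mid\mathcal F_0\}\le\exp(dt-Nx^2/6),\quad x\ge0.\tag{5}
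$$

*Proof.* Write $P=P_{\zeta_t}$ and $p=\mu_t^NP$. By induction on $t$, almost surely $\mu^N_{t+1}\ll p\ll\nu_{t+1}$, so the entropies below are finite. Let $f=p/\nu_{t+1}$, with $f=0$ where $\nu_{t+1}=0$. This function is $\mathcal F_t$-measurable, and

$$
D_{t+1}=D(\mu^N_{t+1}\|p)+\mu^N_{t+1}(\log f).\tag{6}
$$

The conditional mean of the last term is $D(\mu_t^NP\|\nu_tP)\le D_t$. The bound on $\mathsf E[D_t]$ now follows from Lemma 2.2 and $D_0=0$.

Next, $\nu_t(Pf)=\nu_{t+1}(f)=1$. By (1) and the variational inequality $\mu(\log g)\le D(\mu\|\nu)+\log\nu(g)$,

$$
\mathsf E\bigl[e^{N\mu^N_{t+1}(\log f)}\mid\mathcal F_t\bigr]=\prod_iPf(X^i_t)=e^{N\mu^N_t(\log Pf)}\le e^{ND_t}.
$$

Apply Hölder's inequality to the two terms of (6), with exponents $3/2$ and $3$. With Lemma 2.2 this gives

$$
\mathsf E[e^{ND_{t+1}/3}\mid\mathcal F_t]\le3^{2d/3}e^{ND_t/3}\le e^{d}e^{ND_t/3}.
$$

Finally, (5) follows from Pinsker's inequality $\|\tilde\mu_t\|^2\le2D_t$ and the maximal inequality for nonnegative supermartingales. ∎

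The cost of $d$ per step can be reduced when the command has low resolution.

**Lemma 2.4.** *If the resolution is at most $K\ge2$, then for all $t\ge0$ and $x\ge0$,*

$$
\mathsf P\{\|\tilde\mu_t\|\ge x\}\le\exp(9+d+tb-Nx^2/6).
$$

*Proof.* The case $b=d$ is contained in (5), so let $b=\log K$. We may assume $x\le2$. We may also assume $t\le N$, since otherwise $tb>N\log2>Nx^2/6$.

Let $A_s$ be the first index attaining the minimum in (3) for $\zeta=\zeta_s$. Fix a string $a\in\{1,\dots,K\}^t$ and a function $f:\mathsf X\to\{-1,1\}$. Put $\lambda=x/2\le1$, and for $0\le s\le t$ define

$$
g_s=Q_{a_s}\cdots Q_{a_{t-1}}e^{\lambda f},\qquad M_s=\mathbb I\{A_j=a_j,\ j<s\}\prod_ig_s(X^i_s).
$$

Since $e^{-1}\le g_s\le e$, on $\{A_s=a_s\}$ we have $P_{\zeta_s}g_{s+1}\le(1+e^2N^{-2})g_s$. Thus $\mathsf E[M_{s+1}\mid\mathcal F_s]\le\exp(e^2/N)M_s$.

Let $\nu^a=\mu_0^NQ_{a_0}\cdots Q_{a_{t-1}}$. The arithmetic–geometric mean inequality and Hoeffding's lemma give

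$$
M_0\le\bigl(\nu^a(e^{\lambda f})\bigr)^N\le\exp\bigl(N\lambda\nu^a(f)+N\lambda^2/2\bigr).
$$

On the event $\{A_j=a_j,\ j<t\}$ we also have $\|\nu^a-\nu_t\|\le tN^{-2}\le1/N$. Since $e^2+1<9$, it follows that

$$
\mathsf E\bigl[\mathbb I\{A_j=a_j,\ j<t\}\,e^{N\lambda\tilde\mu_t(f)}\bigr]\le\exp(9+N\lambda^2/2).
$$

Sum over the $K^t$ strings and the $2^d$ functions, noting that $\|\tilde\mu_t\|=\max_f\tilde\mu_t(f)$. Markov's inequality completes the proof, because $\lambda x-\lambda^2/2=3x^2/8\ge x^2/6$. ∎

*Proof of Theorem 2.1.* Fix $1\le t\le T$. For $j\ge0$ let $t_j=(t-jn)_+$, and let

$$
W_j=\mu^N_{t_j}-\mu^N_{t_{j+1}}P_{\zeta_{t_{j+1}}}\cdots P_{\zeta_{t_j-1}}.
$$

This is the error, after at most $n$ steps, of the model (2) restarted at time $t_{j+1}$. It has zero sum, and it vanishes when $t_j=0$. Telescoping gives

$$
\tilde\mu_t=\sum_{j\ge0}W_jP_{\zeta_{t_j}}\cdots P_{\zeta_{t-1}}.\tag{7}
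$$

If $n=T$, only the term $j=0$ is present. If $n=\tau$, a nonzero term of index $j$ contains $j\tau$ matrices. In either case

$$
\|\tilde\mu_t\|\le\sum_j2^{-j}\|W_j\|.
$$

This holds on every sample path, so the dependence of later commands on $W_j$ is harmless.

By Lemma 2.4, the inequality $\|W_j\|^2\le6(10+H+u+j)/N$ fails with probability at most $T^{-1}e^{-u-j-1}$. Outside an event of probability $T^{-1}e^{-u}$ it therefore holds for all $j$. Jensen's inequality for the weights $2^{-j-1}$, under which $j$ has mean one, then gives

$$
\|\tilde\mu_t\|\le2\sqrt{6(11+H+u)/N}.
$$

A union bound over $t$ proves (i). Integrating the tail and using $\mathcal E_T\le2$ gives the upper bound in (ii). The lower bound is proved in Appendix A. ∎

### C. The deterministic limit

Suppose now, as in [1], that $\zeta_t=\phi_t(\mu_0^N,\dots,\mu^N_t)$ for functions $\phi_t$ that do not depend on $N$. The deterministic closed loop is

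$$
\mu_{t+1}=\mu_tP_{\phi_t(\mu_0,\dots,\mu_t)}.
$$

The driven model $\nu_t$ obeys the same recursion, except that the controller reads $\nu_s+\tilde\mu_s$ in place of $\nu_s$. A finite population thus behaves as an infinite one observed through an imperfect sensor.

To quantify this, consider all trajectories

$$
\bar\mu_{t+1}=\bar\mu_tP_{\phi_t(\hat\mu_0,\dots,\hat\mu_t)},\qquad 0\le t<T,
$$

with $\bar\mu_0,\hat\mu_s\in\mathsf S$, $\|\bar\mu_0-\mu_0\|\le\delta$ and $\|\hat\mu_s-\bar\mu_s\|\le\delta$. Let $\omega_T(\delta)$ be the supremum of $\max_{t\le T}\|\bar\mu_t-\mu_t\|$ over these trajectories.

**Corollary 2.5.** *Fix the family $\{P_\zeta\}$. Suppose that $T_N=o(N)$, or that the mixing time is finite and $\log T_N=o(N)$. Then the following hold with probability one.*

*(i) For any adapted commands, $\mathcal E_{T_N}\to0$.*

*(ii) Under the feedback $\{\phi_t\}$, if $\mu^N_0\to\mu_0$ and $\sup_N\omega_{T_N}(\delta)\to0$ as $\delta\downarrow0$, then*

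$$
\max_{t\le T_N}\|\mu^N_t-\mu_t\|\to0.
$$

*Proof.* For (i), use Theorem 2.1 with $K=\infty$ and $u=2\log N$, and the Borel–Cantelli lemma. For (ii), let $\delta_N=\max\{\mathcal E_{T_N},\|\mu^N_0-\mu_0\|\}$. Taking $\bar\mu=\nu$ and $\hat\mu=\mu^N$ bounds the maximum by $\delta_N+\omega_{T_N}(\delta_N)$. ∎

If $P_\zeta$ and the $\phi_t$ are continuous, induction shows that $\omega_T(\delta)\to0$ for each fixed $T$. Hence [1, Theorem 2.5] follows on taking $T_N$ constant.

The condition $\log T_N=o(N)$ cannot be relaxed even for independent coin tosses (Appendix A, Example 2). We next show that $T_N=o(N)$ cannot be relaxed within the class of models used in [1].

That class is built from a nominal matrix $P_0$ and a function $\mathcal U$ representing power consumption, following Todorov [16]. Let $e^{\eta(\zeta)}$ and $e^{h_\zeta}$ be the Perron eigenvalue and right eigenvector of the matrix with entries $e^{\zeta\mathcal U(x)}P_0(x,y)$. The design is

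$$
P_\zeta(x,y)=P_0(x,y)\exp\bigl(\zeta\mathcal U(x)-\eta(\zeta)+h_\zeta(y)-h_\zeta(x)\bigr),\qquad\zeta\in\mathbb R.\tag{8}
$$

**Proposition 2.6.** *There are a six-state family of the form (8) with $P_0$ irreducible and aperiodic, continuous feedback laws $\phi_t$, and a distribution $\mu_0$, all independent of $N$, with the following property. For even $N$, with $\mu_0^N=\mu_0$,*

$$
\mathsf E[\mathcal E_T]\ge\frac1{160}\sqrt{T/N},\qquad4\sqrt N\le T\le N.
$$

*The same lower bound holds for $\mathsf E\max_{t\le T}\|\mu_t^N-\mu_t\|$.*

The construction is given in Appendix B. Its command is unbounded in time.

## III. PI control of a large number of pools

We now specialize to the design (8), with $P_0$ irreducible and aperiodic and $0\le\mathcal U\le1$. Let $\pi_\zeta$ be the invariant distribution of $P_\zeta$. Primes denote derivatives in $\zeta$.

Let $u_-$ and $u_+$ be the smallest and largest averages of $\mathcal U$ over a cycle in the transition graph of $P_0$. We assume $u_-<u_+$, and call $[u_-,u_+]$ the *capacity range*. In the pool model of [1], an on or off period can last any number of steps from 1 to 48. That chain is irreducible and aperiodic, with $u_-=1/49$ and $u_+=48/49$.

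### A. Properties of the load model

The following lemma is proved in Appendix C.

**Lemma 3.1.**

*(i) The family (8) has finite mixing time on each compact interval of commands.*

*(ii) For every $\zeta$, $\pi_\zeta(\mathcal U)=\eta'(\zeta)$ and $\eta''(\zeta)>0$.*

*(iii) For each $\delta>0$ there are $m\ge1$ and $\bar\zeta\ge0$ such that, for every $\mu\in\mathsf S$, the average*

$$
\frac1m\sum_{s=0}^{m-1}\mu P_{\zeta_0}\cdots P_{\zeta_{s-1}}\mathcal U
$$

*is at least $u_+-2\delta$ if all $\zeta_s\ge\bar\zeta$, and at most $u_-+2\delta$ if all $\zeta_s\le-\bar\zeta$.*

Theorem 2.1 also gives a finite-population guarantee for the linear model of [1],

$$
\Phi_{t+1}=\Phi_tP_0+\zeta_t\pi_0P_0',\qquad\Phi_0=\mu_0^N-\pi_0.
$$

If $|\zeta_t|\le\varepsilon\le1$ for all $t$, then for a constant $C$ depending only on $P_0$ and $\mathcal U$,

$$
\max_{t\le T}\|\mu^N_t-\pi_0-\Phi_t\|\le\mathcal E_T+C\varepsilon(\varepsilon+\|\Phi_0\|).
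$$

Indeed, $q_t=\nu_t-\pi_0$ satisfies $q_{t+1}=q_tP_0+\nu_t(P_{\zeta_t}-P_0)$. Powers of $P_0$ decay geometrically on zero-sum vectors, so $\|q_t\|\le\|\Phi_0\|+C\varepsilon$. The difference $q_t-\Phi_t$ starts at zero and obeys the same stable recursion with forcing $q_t(P_{\zeta_t}-P_0)+O(\varepsilon^2)$, which gives the claim.

### B. Closed-loop accuracy over an infinite horizon

Let $\{r_t\}$ be any deterministic reference for the average power, subject to

$$
u_-<r_-\le r_t\le r_+<u_+.\tag{9}
$$

Its rate of change is unrestricted. For gains $k_P\ge0$ and $k_I>0$, put $k=k_P+k_I$. The PI controller is

$$
\zeta_t=z_t+k(r_t-y_t),\qquad z_{t+1}=z_t+k_I(r_t-y_t),\qquad z_0=0.\tag{10}
$$

For the finite population the measurement is $y_t^N=\mu^N_t(\mathcal U)$, and the integrator state is written $z_t^N$. The deterministic loop uses $y_t=\mu_t(\mathcal U)$ and has state $(\mu_t,z_t)$.

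**Theorem 3.2.** *Consider the design (8) under the assumptions of this section, with the controller (10) and a reference satisfying (9).*

*(i) For any $k_P\ge0$ and $k_I>0$ there are $C$ and $N_0$ such that, for $N\ge N_0$,*

$$
\sup_{t\ge0}\mathsf E\|\mu^N_t-\nu_t\|\le\frac C{\sqrt N},\qquad\sup_{T\ge1}\mathsf E\Bigl|\sum_{t<T}(r_t-y^N_t)\Bigr|\le C.
$$

*(ii) There is $k_0>0$, depending only on $P_0,\mathcal U,r_\pm$, such that if $k\le k_0$ then, for all $N$,*

$$
\sup_{t\ge0}\mathsf E\|\mu^N_t-\mu_t\|\le C\Bigl(\frac1{\sqrt N}+\mathsf E\|\mu^N_0-\mu_0\|\Bigr).
$$

*The constants $C$ and $N_0$ depend only on $P_0,\mathcal U,r_\pm$ and the gains.*

The proof rests on two lemmas. Below, $c,C>0$ denote constants with the dependence just described. Take $\delta=\frac14\min(u_+-r_+,\,r_--u_-)$, and let $m$ and $\bar\zeta$ be given by Lemma 3.1(iii). Define

$$
\Delta=mk_I,\qquad R=\bar\zeta+k+2\Delta,\qquad G(z)=\exp\bigl((|z|-R)_+/\Delta\bigr)-1.
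$$

The integrator moves by at most $\Delta$ in $m$ steps. Note that $|z|\le R+\Delta G(z)$, and that $G(z)>1$ when $|z|>R+\Delta$.

**Lemma 3.3.** *In the deterministic loop, started from any state at any time, $G(z_{t+m})\le G(z_t)$. For the finite population and all sufficiently large $N$,*

$$
\sup_{j\ge0}\mathsf E[G(z^N_{jm})]\le Ce^{-cN}.
$$

*Proof.* Restart (2) at time $t$. Call the next $m$ steps *good* if the error of the restarted model stays below $\delta$. By (5), this fails with conditional probability at most $p_N=\exp(dm-N\delta^2/6)$.

If $|z^N_t|\le R-\Delta$, then $G(z^N_{t+m})=0$. If $z_t^N>R-\Delta$, then all $m$ commands in the block are at least $\bar\zeta$. On a good block the average output is then at least $u_+-3\delta\ge r_++\delta$, so that

$$
0\le z^N_{t+m}\le z^N_t-\delta\Delta.
$$

The case $z_t^N<-(R-\Delta)$ is symmetric. Thus $G(z^N_{t+m})\le e^{-\delta}G(z^N_t)$ on every good block. The same argument proves the deterministic statement, since there the error is zero.

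On any block, $G(z^N_{t+m})\le3G(z^N_t)+2$. Therefore

$$
\mathsf E[G(z^N_{t+m})\mid\mathcal F_t]\le(e^{-\delta}+3p_N)G(z^N_t)+2p_N.
$$

For large $N$ the coefficient is at most $(1+e^{-\delta})/2<1$. Iterate from $G(z_0^N)=0$. ∎

The second lemma is a low-gain contraction property of the kind studied in [17], [18]. It is proved in Appendix D. Equip pairs $(\mu,z)$ with the norm $\|\mu\|+|z|$, and let $\mathsf K=\mathsf S\times[-R-\Delta,R+\Delta]$.

**Lemma 3.4.** *There is $k_0>0$, depending only on $P_0,\mathcal U,r_\pm$, with the following property. If $k\le k_0$, there is a multiple $\ell$ of $m$ such that the $\ell$-step map of the deterministic loop is $\frac12$-Lipschitz on $\mathsf K$, for every starting time and every reference satisfying (9).*

*Proof of Theorem 3.2.* (i) The accumulated tracking error equals $z^N_T/k_I$. Its mean absolute value is bounded by Lemma 3.3 and the inequality $|z|\le R+\Delta G(z)$.

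Lemma 3.3 also shows that, at each time, $|\zeta_t|\le R+2\Delta+k$ except with probability $Ce^{-cN}$. Let $\tau$ be a mixing time for this interval, and let $J=\lceil\log_2N\rceil$. Use the identity (7) with $n=\tau$. Its terms with $j\ge J$ sum to $\tilde\mu_{t_J}P_{\zeta_{t_J}}\cdots P_{\zeta_{t-1}}$. If the commands at times $t_J,\dots,t-1$ all lie in the interval, then

$$
\|\tilde\mu_t\|\le\sum_{j<J}2^{-j}\|W_j\|+2^{1-J}.
$$

The estimate (5) applies to each $W_j$ without restriction on the commands. Hence

$$
\mathsf E\|\tilde\mu_t\|\le2\sqrt{2d\tau/N}+2/N+CJ\tau e^{-cN},
$$

which proves (i).

(ii) By enlarging $C$ we may assume that $N$ is large. Let $\xi^N_t=(\mu^N_t,z^N_t)$ and $\xi_t=(\mu_t,z_t)$. Lemma 3.3 gives $\xi_t\in\mathsf K$ for all $t$. Fix a multiple $t$ of $\ell$, and let $0\le s\le\ell$.

The process $\xi^N$ obeys the deterministic recursion with an additive disturbance in its first component. By (5), this disturbance has conditional mean norm at most $\sqrt{2d/N}$.

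On the event $\{\xi^N_t\in\mathsf K\}$, both $\xi^N$ and the deterministic trajectory started from $\xi^N_t$ remain for $\ell$ steps in $\mathsf S\times\{|z|\le R+\Delta+\ell k_I\}$. The one-step maps are uniformly Lipschitz on this set. The conditional mean distance between the two at time $t+s$ is therefore at most $C/\sqrt N$.

On the complementary event, $G(z^N_t)>1$, and so

$$
\|\xi^N_{t+s}-\xi_{t+s}\|\le2+|z^N_t|+\ell k_I+R+\Delta\le C\,G(z^N_t).
$$

Combining the two cases with Lemmas 3.3 and 3.4 gives

$$
\mathsf E\|\xi^N_{t+s}-\xi_{t+s}\|\le L_s\,\mathsf E\|\xi^N_t-\xi_t\|+C/\sqrt N,
$$

where $L_s\le C$ and $L_\ell=\frac12$. Iterate with $s=\ell$, and use $s<\ell$ for the intermediate times. ∎

## IV. Conclusions

Feedback can accumulate the fluctuations of a finite population, but only at a limited rate: each step adds at most $(d-1)/N$ to the expected relative entropy between the population and its driven model. This leads to the exact order of the worst-case error. For the PI design of [1], with references inside the capacity range, it leads to bounds that do not deteriorate with time.

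Three questions remain.

(i) Theorem 2.1 is sharp over a class of models. A particular load, such as a pool pump, may have a much smaller error. Which properties of $P_0$ determine it?

(ii) Theorem 3.2(ii) requires small gains, and we have not evaluated $k_0$. It makes no claim about the gains used in the simulations of [1]. The super-sampling scheme used there is also outside Section III.

(iii) When the reference leaves the capacity range for long periods, the integrator must be modified. Which anti-windup schemes preserve the uniform bounds?

## Appendix

### A. Lower bound: Proof of Theorem 2.1(ii)

We use an anti-concentration estimate. Let $\sigma_i\in\{-1,1\}$ be fixed, and let $B_i$ be i.i.d. Bernoulli variables with mean $\varepsilon\le\frac12$. For every constant $a$,

$$
\mathsf E\Bigl|\sum_{i=1}^N\sigma_iB_i-a\Bigr|\ge\tfrac14\min\bigl(N\varepsilon,\sqrt{N\varepsilon}\bigr).\tag{11}
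$$

To see this, let $V$ be the difference of two independent copies of the sum. The left side of (11) is at least $\frac12\mathsf E|V|$. We have $v=\mathsf E V^2=2N\varepsilon(1-\varepsilon)\ge N\varepsilon$ and $\mathsf EV^4\le v+3v^2$. Hölder's inequality gives

$$
\mathsf E|V|\ge\frac{(\mathsf EV^2)^{3/2}}{(\mathsf EV^4)^{1/2}}\ge\frac v{\sqrt{1+3v}}\ge\tfrac12\min(v,\sqrt v).
$$

We give one example for each term of $H$. When an example uses fewer than $d$ states, the remaining states are never visited, and their rows are copies of a row in use.

*Example 1: the term $d$.* Take a single matrix whose rows are all uniform on $\mathsf X$. Its mixing time is one. Apply (11) with $\varepsilon=1/d$ to each coordinate of $\tilde\mu_1$. This gives

$$
\mathcal M\ge\tfrac14\min\bigl(1,\sqrt{d/N}\bigr).\tag{12}
$$

*Example 2: the term $\log T$.* By (12) we may assume $T\ge11$. Take a single matrix whose rows are all uniform on the same two states. For $t\ge1$ the variables $N\|\tilde\mu_t\|$ are independent, and each is the absolute value of a sum of $N$ fair signs.

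Let $j=\min(N,\lfloor\log_{11}T\rfloor)$, and split the signs into $j$ groups, each of size at least $N/(2j)$. By the Paley–Zygmund inequality and symmetry, a group of size $s$ has sum at least $\frac12\sqrt s$ with probability at least $3/32>1/11$. Hence $\|\tilde\mu_t\|\ge\sqrt{j/(8N)}$ with probability at least $1/T$. Independence over time gives

$$
\mathcal M\ge(1-e^{-1})\sqrt{j/(8N)}\ge c\min\bigl(1,\sqrt{(\log T)/N}\bigr).
$$

*Example 3: the term $nb$.* Let $\kappa_0=\min(\lfloor d/2\rfloor-1,\lfloor\log_2K\rfloor)$. Since $d\ge4$ and $K\ge2$, we have $\kappa_0\ge\max(1,b/5)$. Choose integers $1\le\kappa\le\kappa_0$ and $1\le\ell\le n$ with

$$
\tfrac12\min(N,\kappa_0n)\le\kappa\ell\le N.
$$

For instance, take $\kappa=\min(\kappa_0,N)$ and $\ell=\min(n,\lfloor N/\kappa\rfloor)$. It suffices to prove $\mathcal M\ge c\sqrt{\kappa\ell/N}$. For $\ell=1$ this follows from (12), so assume $\ell\ge2$.

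Put $\varepsilon=1/(2\kappa\ell)$ and $\theta=2^{-1/\ell}$. A state consists of a label $\sigma\in\{-1,1\}$ and a cell in $\{0,\dots,\kappa\}$. A command is a subset of $\{1,\dots,\kappa\}$, which may be encoded as a scalar. A transition has three stages:

1. The label is reversed if the current cell belongs to the commanded subset.
2. With probability $1-\theta$, the label is replaced by a fair sign.
3. A new cell is drawn independently. Each cell $j\ge1$ has probability $\varepsilon$.

There are $2(\kappa+1)\le d$ states and $2^\kappa\le K$ matrices. Every row dominates $1-\theta$ times one fixed distribution, so the mixing time is at most $\ell\le\tau$.

Let $S_t$ be the sum of all labels, and $S_{t,j}$ the sum of the labels in cell $j$. Start all loads in cell $0$, with $S_0\in\{0,1\}$. The BA commands the subset $\{j\ge1:S_{t,j}<0\}$. Then

$$
\mathsf E[S_{t+1}\mid\mathcal F_t]=\theta\Bigl(S_t+\sum_{j=1}^\kappa(|S_{t,j}|-S_{t,j})\Bigr).
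$$

For $t\ge1$ the cells are independent of the labels. Hence $\mathsf ES_{t,j}=\varepsilon\mathsf ES_t$. Since $N\varepsilon\ge\frac12$, (11) gives $\mathsf E|S_{t,j}|\ge g:=\frac18\sqrt{N/(\kappa\ell)}$. Consequently $\mathsf ES_1\ge0$, and

$$
\mathsf ES_{t+1}\ge\theta\Bigl(\bigl(1-\tfrac1{2\ell}\bigr)\mathsf ES_t+\kappa g\Bigr),\qquad t\ge1.
$$

Because $\theta^\ell(1-\frac1{2\ell})^\ell\ge\frac14$, we obtain

$$
\mathsf ES_\ell\ge\tfrac14(\ell-1)\kappa g\ge\tfrac1{64}\sqrt{N\kappa\ell}.
$$

Every matrix commutes with reversal of the label, and $\nu_0$ is within $1/N$ of a distribution invariant under this reversal. Thus $|\nu_t(\sigma)|\le1/N$ for any commands, and

$$
\mathcal M\ge\tfrac1{64}\sqrt{\kappa\ell/N}-1/N.
$$

By (12), $1/N\le4\mathcal M$. Hence $\mathcal M\ge\frac1{320}\sqrt{\kappa\ell/N}$.

The largest of the three lower bounds is at least $c\min\{1,\sqrt{H/N}\}$. ∎

### B. A six-state design: Proof of Proposition 2.6

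A state is a pair $(\sigma,u)$, with label $\sigma=\pm1$ and power level $\mathcal U=u\in\{0,\frac12,1\}$. Under $P_0$ the next level is uniform, and the label is reversed exactly when the level moves from $\frac12$ to $1$. This chain is irreducible and aperiodic.

The Perron eigenvector in (8) is $e^{\zeta\mathcal U}$. Hence $P_\zeta$ selects the next level $u$ with probability proportional to $e^{\zeta u}$, and uses the same rule for labels. Let $\mu_0$ be uniform on the two states with $u=0$. By symmetry, $\nu_t(\sigma)=\mu_t(\sigma)=0$ for all $t$, whatever the commands.

Set $\phi_0=\phi_1=0$. For $n=2,4,8,\dots$ and $n\le t<2n$, let $\phi_t$ depend on the current distribution $\mu$ only through $a=\mu(1,\frac12)-\mu(-1,\frac12)$. It equals $2\log n$ for $a\le-n^{-2}$, equals $-2\log n$ for $a\ge0$, and is affine in between.

Given $T$, choose a power of two $n$ with $T/4<n\le T/2$. Then $2n\le N\le n^2$. Let $S_t$ be the sum of all labels, and $Y_t$ the sum of the labels at level $\frac12$. Since $Y_t$ is an integer, for $n\le t<2n$ the command is $2\log n$ if $Y_t<0$, and $-2\log n$ otherwise.

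Under either command, the next level is $\frac12$ with probability

$$
\varepsilon=\frac n{1+n+n^2}\in\Bigl[\frac1{2n},\frac1n\Bigr].
$$

It is $1$ with probability $p_+=n^2/(1+n+n^2)$ under the positive command, and $p_-=1/(1+n+n^2)$ under the negative one. Therefore

$$
\mathsf E[S_{t+1}-S_t\mid\mathcal F_t]=(p_+-p_-)|Y_t|-(p_++p_-)Y_t,\qquad p_+-p_-\ge\tfrac37.
$$

A load keeps its label when it moves to level $\frac12$. For $n<t<2n$, the conditional law of $Y_t$ given $\mathcal F_{t-1}$ is thus that of the sum in (11). It follows that

$$
\mathsf EY_t=\varepsilon\mathsf ES_{t-1},\qquad\mathsf E|Y_t|\ge\tfrac14\sqrt{N/(2n)}.
$$

Let $M=\max_{t\le2n}|\mathsf ES_t|$. Summing over these $n-1$ times gives

$$
2M\ge\tfrac3{28}(n-1)\sqrt{N/(2n)}-M.
$$

Hence $M\ge\sqrt{nN}/80\ge\sqrt{TN}/160$. Both $\|\mu^N_t-\nu_t\|$ and $\|\mu^N_t-\mu_t\|$ are at least $|S_t|/N$, which completes the proof. ∎

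### C. The controlled transition matrix: Proof of Lemma 3.1

The Perron eigenvalue is simple. Hence $\eta$, $P_\zeta$, $\pi_\zeta$ and $h_\zeta$, normalized to vanish at a fixed state, are smooth in $\zeta$.

(i) On a compact interval, $P_\zeta\ge\theta P_0$ entrywise for some $\theta>0$. Some power $P_0^j$ has only positive entries. All products of $j$ matrices therefore have entries bounded below by a common positive number, and so contract zero-sum vectors uniformly.

(ii) The computation follows [1]. Let

$$
\psi(x,y)=\mathcal U(x)-\eta'(\zeta)+h'_\zeta(y)-h'_\zeta(x).
$$

Differentiate $\sum_yP_\zeta(x,y)=1$ once and twice, and average each identity with respect to $\pi_\zeta$. The result is

$$
\eta'(\zeta)=\pi_\zeta(\mathcal U),\qquad\eta''(\zeta)=\sum_{x,y}\pi_\zeta(x)P_\zeta(x,y)\psi(x,y)^2.
$$

If $\eta''(\zeta)=0$, then $\psi$ vanishes on every edge. Every cycle then has average $\eta'(\zeta)$, contradicting $u_-<u_+$.

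(iii) We first show that $P_\zeta$ has limits $P_{\pm\infty}$. The idea is that used by Brémont [19] for Gibbs measures at zero temperature. By Wilkie's theorem [20] and the monotonicity theorem [21, Ch. 3], a real function that is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$, with real parameters, is monotone near $+\infty$ and near $-\infty$. Each entry of $P_\zeta$ is such a function, since it is specified by (8) and the equations for a positive eigenvector. The entries are bounded, so the limits exist.

Let $C_0$ be the maximum of $-\log P_0(x,y)$ over edges. Both $\eta(\zeta)$ and $\zeta\mathcal U(x)$ lie between $0$ and $\zeta$. Since $P_\zeta(x,y)\le1$, on each edge we have $h_\zeta(y)-h_\zeta(x)\le C_0+|\zeta|$. By irreducibility,

$$
\max h_\zeta-\min h_\zeta\le d(C_0+|\zeta|).
$$

The Perron eigenvalue is at least the geometric mean of the entries along any cycle. Hence $\eta(\zeta)\ge\zeta u_\pm-C_0$ for both signs.

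Nonnegativity of $D(P_\zeta(x,\cdot)\|P_0(x,\cdot))$ reads

$$
\zeta\mathcal U-\eta(\zeta)+P_\zeta h_\zeta-h_\zeta\ge0.
$$

Apply $\mu P_\zeta^s$ and average over $0\le s<m$. The terms in $h_\zeta$ telescope, so

$$
\frac\zeta m\sum_{s<m}\mu P_\zeta^s\,\mathcal U\ge\zeta u_\pm-C_0-\frac{d(C_0+|\zeta|)}m.
$$

Divide by $\zeta$ and let $\zeta\to\pm\infty$. The average under $P_{+\infty}$ is at least $u_+-d/m$, and the average under $P_{-\infty}$ is at most $u_-+d/m$.

Fix $m\ge d/\delta$. The average in the lemma is a continuous function of the matrices involved, uniformly in $\mu$. Any sufficiently large $\bar\zeta$ therefore has the required property. ∎

### D. Contraction at low gain: Proof of Lemma 3.4

Assume $k\le1$, and shift the starting time to zero. By Lemma 3.3, a deterministic trajectory started in $\mathsf K$ satisfies $|z_t|\le R+2\Delta$ for all $t$. Thus $z_t$ and $\zeta_t$ remain in

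$$
I=\{\zeta:|\zeta|\le\bar\zeta+2+4m\}.
$$

This interval does not depend on the gains, and neither do the constants $C$ in this proof.

Let $\tau$ be a mixing time on $I$, and $\rho=2^{-1/\tau}$. On zero-sum vectors define

$$
\|w\|_*=\sup_{j\ge0}\ \sup_{\zeta_1,\dots,\zeta_j\in I}\rho^{-j}\|wP_{\zeta_1}\cdots P_{\zeta_j}\|.
$$

Then $\|w\|\le\|w\|_*\le2\|w\|$, and $\|wP_\zeta\|_*\le\rho\|w\|_*$ for $\zeta\in I$.

The vector $q_t=\mu_t-\pi_{z_t}$ satisfies

$$
q_{t+1}=q_tP_{\zeta_t}+\pi_{z_t}(P_{\zeta_t}-P_{z_t})+\pi_{z_t}-\pi_{z_{t+1}}.
$$

Both $|\zeta_t-z_t|$ and $|z_{t+1}-z_t|$ are at most $k$. Hence $\|q_t\|\le C(\rho^t+k)$.

Let $(a_t,v_t)$ be the derivative of $(\mu_t,z_t)$ in a direction $(a_0,v_0)$, where $a_0$ has zero sum. It obeys

$$
a_{t+1}=a_tP_{\zeta_t}+\bigl(v_t-k\,a_t(\mathcal U)\bigr)\mu_tP'_{\zeta_t},\qquad v_{t+1}=v_t-k_Ia_t(\mathcal U).
$$

In terms of $w_t=a_t-v_t\pi'_{z_t}$, and using Lemma 3.1(ii),

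$$
\begin{aligned}
w_{t+1}&=w_tP_{\zeta_t}+v_t\bigl[\pi'_{z_t}P_{\zeta_t}+\mu_tP'_{\zeta_t}-\pi'_{z_{t+1}}\bigr]+a_t(\mathcal U)\bigl[k_I\pi'_{z_{t+1}}-k\mu_tP'_{\zeta_t}\bigr],\\
v_{t+1}&=\bigl(1-k_I\eta''(z_t)\bigr)v_t-k_Iw_t(\mathcal U).
\end{aligned}
$$

Since $\pi'_zP_z+\pi_zP'_z=\pi'_z$, the first bracket has norm at most $C(k+\|q_t\|)$. The second has norm at most $Ck$. Put $\gamma=\min_I\eta''>0$. If $k\max_I\eta''\le1$, then

$$
\begin{aligned}
\|w_{t+1}\|_*&\le(\rho+Ck)\|w_t\|_*+C(k+\rho^t)|v_t|,\\
|v_{t+1}|&\le(1-\gamma k_I)|v_t|+k_I\|w_t\|_*.
\end{aligned}
$$

Let $\beta=4/(1-\rho)$ and $V_t=|v_t|+\beta k_I\|w_t\|_*$. Choose $k_0\le1$ so small that

$$
k_0\max_I\eta''\le1,\qquad Ck_0\le\frac{1-\rho}2,\qquad\beta Ck_0\le\frac\gamma2,\qquad\gamma k_0\le\frac{1-\rho}2.
$$

For $k\le k_0$ we then have $\rho+Ck+\beta^{-1}\le1-\gamma k_I/2$, and therefore

$$
V_{t+1}\le\bigl(1-\tfrac12\gamma k_I+\beta Ck_I\rho^t\bigr)V_t.
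$$

It follows that

$$
V_t\le\exp\Bigl(\frac{\beta C}{1-\rho}-\tfrac12\gamma k_It\Bigr)V_0.
$$

For fixed gains, $V_t$ is equivalent to $\|a_t\|+|v_t|$, uniformly over trajectories started in $\mathsf K$. For a sufficiently large multiple $\ell$ of $m$, the derivative of the $\ell$-step map thus has norm at most $\frac12$ throughout $\mathsf K$. Since $\mathsf K$ is convex, the lemma follows. ∎
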